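# Finding paths of length $L^{1-\varepsilon}$ in undirected graphs in randomized quasi-polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

Given an undirected graph on $n$ nodes, the Longest Path Problem (LPP) asks for an elementary path with the largest number $L$ of edges. We show that, for every fixed $\varepsilon>0$, a path with at least $L^{1-\varepsilon}$ edges can be found by a randomized algorithm in time $2^{(\log n)^{O(1)}}$. No assumption is made on degrees, connectivity or Hamiltonicity. The same holds for cycles and for paths with prescribed ends, and for nonnegative edge lengths we obtain the ratio $O(n^\varepsilon)$. It follows that the $n^\delta$-hardness conjectured by Karger, Motwani and Ramkumar fails, unless $\mathcal{NP}$ has randomized quasi-polynomial algorithms.

*Keywords:* longest path, elementary shortest path, approximation algorithms, disjoint paths, graph separators

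## 1. Introduction

Given a graph and two nodes $s$ and $t$, the LPP asks for a longest $s$-$t$ path that repeats no node. After a change of sign, it is the Elementary Shortest Path Problem with negative costs, whose integer programming formulations are compared by Taccari [23]. The only instances that none of those formulations solves in [23] are longest path instances on a road network. It is thus natural to ask how close to the optimum one can get.

For directed graphs, no ratio $n^{1-\varepsilon}$ is possible unless $\mathcal P=\mathcal{NP}$ [4]; see [19] for a recent algorithm. For undirected graphs, color-coding finds a path of length $\Omega(\log L)$ [1]. This was improved by Björklund and Husfeldt [3], by Gabow [13], and by Gabow and Nie [14], who reach $2^{\Omega(\sqrt{\log L})}$. Feder and Motwani [10] obtain $n^{\Omega(1/\log\log n)}$ in Hamiltonian graphs and $L^{\Omega(1/\log d)}$ for maximum degree $d$. See also [7, 16] and the account in [12].

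Karger, Motwani and Ramkumar [17] show that a ratio $2^{\log^{1-\varepsilon}n}$ would give quasi-polynomial algorithms for $\mathcal{NP}$. They conjecture that some ratio $n^\delta$ is $\mathcal{NP}$-hard.

In this article we find paths of length $L^{1-\varepsilon}$ in all undirected graphs. Unlike the algorithms above, ours is not polynomial: it is randomized and takes quasi-polynomial time. We know of no published bound of the form $L^{\Omega(1)}$ for general graphs, even within this running time.

Several ideas are borrowed. Joining paths found recursively is the approach of [13, 16]. Section 3.1 is close to the work of Bondy and Locke [6] and to the use of minimal linkages in [21]. We also use token sliding [18], separating paths as in [2], heavy paths [22], and the sampling principle of [5].

Section 2 states the result. Sections 3 and 4 contain the tools for rerouting paths and merging cycles. The algorithm is in Section 5, and Section 6 gives some concluding remarks.

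## 2. Main result and tools

Graphs are undirected, paths are elementary, and *disjoint* means node-disjoint. We write $\partial S$ for the set of neighbors of $S$ outside $S$. An $X$-$Y$ path meets $X$ only in its first node and $Y$ only in its last. An *ear* on $F$ is a path with two distinct ends in $F$ and no other node in $F$. Sets are *separated* by $Y$ if every path between two of them meets $Y$.

Given disjoint sets $A,B$ of $q$ nodes each, a *linkage* of order $q$ is a family of $q$ disjoint $A$-$B$ paths. The *strands* of a linkage $P$ in a set $S$ are the components of $P[S]$. The edges of a given set $T$ are called *terminals*.

**Theorem 1.** *For every fixed $\varepsilon\in(0,1)$ there is a randomized algorithm with running time $2^{(\log n)^{O(1)}}$ and the following guarantee. Given an undirected graph in which some $s$-$t$ path has $W$ terminals, it returns, with high probability, an $s$-$t$ path with at least $W^{1-\varepsilon}$ terminals.*

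**Corollary 2.** *In undirected graphs and in the same randomized time, one can find a path or cycle of length $L^{1-\varepsilon}$, where $L$ is the optimum. For nonnegative edge lengths, the LPP can be approximated within $O(n^\varepsilon)$.*

*Proof.* For the first claim, let all edges be terminals and try all ends. For the second, guess the longest edge of an optimal path, and ignore the lengths of edges that are longer, or more than $2n$ times shorter. The other edges form $O(\log n)$ classes of lengths equal up to a factor 2. Apply Theorem 1 to each class, with $\varepsilon/2$. □

### 2.1. Known results

We use four results. The last three come with polynomial-time algorithms.

- **(K1)** A linkage of order $q$ containing $k$ given disjoint paths can be found, if one exists, in randomized time $2^{O(k+q)}n^{O(1)}$. This is the colored linkage algorithm of [11], with the interior of each path replaced by one node of a private color.
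- **(K2)** Let some edges be marked. There are either $k$ disjoint ears on $F$, each with a marked edge, or at most $2k-2$ nodes meeting all such ears. The same holds for ears joining different classes of a partition of $F$ [8, 9].
- **(K3)** There are either $k$ disjoint cycles, each with a marked edge, or $O(k\log k)$ nodes meeting all such cycles [20].
- **(K4)** Every graph has a tree decomposition with adhesion at most 2 whose torsos are 3-connected or have at most three nodes. For each adhesion set $\{x,y\}$, both sides contain an $x$-$y$ path. This is the Tutte decomposition [15], with the cycles triangulated.

### 2.2. Overview

The algorithm looks for $N$ disjoint subgraphs, each holding about $W/N$ terminals of an optimal solution. Recursion gives $(W/N)^{1-\varepsilon}$ terminals in each, so it suffices to join slightly more than $N^{1-\varepsilon}$ of the answers.

Where connectivity is high, cycles can be merged almost without loss (Section 4). Where it is low, the optimal solution shows that the answers fit together (Section 3.3). Suitable subgraphs are found by coarsening a family of separators (Section 5.4).

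In Sections 3 and 4, edges have nonnegative weights $w$, which we may lower at will. All constructions there take polynomial time, except that Proposition 6 is only an existence statement.

## 3. Rerouting results

### 3.1. Lanes and rungs

Let $M$ be a path. By a minimum-cost flow, choose $r$ disjoint $X$-$Y$ paths, the *lanes*, with the fewest edges outside $M$. A *rung* is a subpath of $M$ with both ends on lanes, and with no other node and no edge on a lane.

**Lemma 3.** *Every rung joins two different lanes. Any family of disjoint rungs can be ordered so that each lane meets them in increasing order.*

*Proof.* Draw an arc from one rung to another, possibly itself, for each lane segment between consecutive rung ends. We show that this digraph is acyclic.

Given a directed cycle, delete its lane segments. At each of its rungs, the deleted incoming segment ends at a node $u$, and the outgoing one starts at a node $v$. Drop $u$ if $u=v$, and otherwise add the rung, directed from $v$ to $u$. The result contains $r$ disjoint $X$-$Y$ paths.

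The deleted segments and added rungs form a cycle, which cannot lie in $M$. Hence an edge outside $M$ was deleted and none was added, a contradiction. □

Given disjoint rungs, a *track* starts at the beginning of a lane, moves forward, and crosses every rung it meets. By Lemma 3 it is a path. Each lane edge is on one of the $r$ tracks, and each rung is on two. Deleting the lane edges of a track and adding its rungs leaves $r-1$ disjoint paths.

**Lemma 4.** *Suppose that $r\ge2$ and that $M$ is an $X$-$Y$ path, or that $|X|=|Y|=r\ge2$ and $M$ has its ends in $X\cup Y$. Then there are $r-1$ disjoint paths from $X$ to $Y$ of total weight at least $w(M)/r$. If $r=3$ and $X,M,Y$ are consecutive subpaths of one path, there is a cycle of weight at least $w(M)/3$.*

*Proof.* The ends of $M$ are on lanes: otherwise follow $M$ to the first lane it meets and use it to replace that lane's beginning or end, or a whole lane. So $M$ consists of lane edges and rungs.

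The odd-numbered rungs along $M$ are disjoint, and so are the even-numbered ones. Keep the heavier family and average over the tracks. For the last claim, close the two paths inside $X$ and $Y$. This is possible because their interiors meet $X\cup Y$ at most in the ends of $M$. □

### 3.2. Well-linked paths

For given $q$ and $f$, call $M$ *well-linked* if, for every set $Y$ of at most $3q$ nodes, one component of $G-Y$ contains all but $w(M)/f$ of the weight of $M$.

**Proposition 5.** *For every $q$ there is $f$ with the following property. If every node lies on a linkage of order $q$ and $M$ is well-linked, one can find a linkage of weight at least $w(M)/f$.*

*Proof.* Only $M$ carries weight. A weight is *substantial* if it is at least $c\,w(M)$, with $c>0$ depending only on $q$. We choose $f$ last.

*Step 1: moving the ends.* By enumeration, choose a minimal connected set $I$ that avoids $A\cup B$, has $|\partial I|\le2q$, and contains more than half of the weight. Take a linkage meeting $I$. For each of its paths with at least two nodes in $\partial I$, put the first in $A'$ and the last in $B'$.

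Let $q'=|A'|$, and let $G'$ be $G[I\cup A'\cup B']$ without the edges inside $\partial I$. Every $A'$-$B'$ linkage of $G'$ extends to a linkage of $G$. One exists: if $Y$ separated $A'$ from $B'$ with $|Y|<q'$, the heavy component of $G-Y-\partial I$ would have fewer neighbors than $I$, contradicting minimality.

*Step 2: it suffices to find a linkage $Z$ of $G'$ and a path $Q$ of substantial weight in $G'-Z$.* Cut $Q$ into $2q+1$ substantial parts. By minimality of $I$, each part has $2q+1$ disjoint paths to $V(Z)\cup\partial I$. At least $2q'+1$ of them end on $Z$, so three end on the same path of $Z$.

Two odd-numbered parts $Q_a,Q_b$ obtain the same path $J$. Delete the other paths of $Z$ and make $V(J)$ a clique. There are then three disjoint $Q_a$-$Q_b$ paths, and Lemma 4 gives a cycle of substantial weight. Each minimal lane has at most two nodes on $J$, so the cycle has at most six.

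If it has at least two, it contains a substantial ear on $J$. Otherwise join it to $J$ by two disjoint paths and take the heavier arc. These paths exist, since a separating node would have to occur on $Q$ both before and after a node of the cycle. In both cases, reroute $J$ through the ear.

*Step 3: a heavy track.* Let $M'\subseteq M$ be a subpath in $I$ of weight at least $w(M)/(6q)$. Let $Z$ consist of $A'$-$B'$ lanes that are minimal with respect to $M'$. We are done if $Z$ carries half of $w(M')$.

By Step 2, we may assume that each rung, and each end piece of $M'$ off the lanes, weighs less than $w(M)/(10^4q^3)$. Then some track $\Pi$ has weight at least $w(M)/(24q^2)$. Split it into three nearly equal parts $\Pi_1,\Pi_2,\Pi_3$.

*Step 4: a chain of separators.* Split each node $v$ into an arc $v^-\to v^+$ of capacity one, and consider the residual network of the flow $Z$. The reverse of $\Pi$ is a residual path. Let $x$ be its first node of the form $v^-$ in $\Pi_1$.

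Some residual path leads from $x$ to the reverse of $\Pi_3$, since otherwise $q'$ nodes together with $\partial I$ would separate $\Pi_1$ from $\Pi_3$. Choose such a path $\Phi$ with the fewest ears $E_1,\dots,E_k$ outside $Z\cup\Pi$. From now on we work in $Z\cup\Pi\cup\Phi$.

Let $R_i$ be the set reachable from $x$ and the nodes $a^-$, $a\in A'$, using residual arcs of $Z\cup\Pi$ and the ears $E_1,\dots,E_i$. Each lane has one *cut node* $v$, with $v^-\in R_i$ and $v^+\notin R_i$.

By the choice of $\Phi$, the ear $E_{i+1}$ leaves $R_i$, and all later ears avoid it. Subdivide $E_{i+1}$ by a node $z_i$. The cut nodes and $z_i$ form a separator $X_i$ of size $q'+1$.

The step from $R_{i-1}$ to $R_i$ moves some cut nodes forward. Mark steps $1$ and $k$, and for each lane mark the first two steps and the last step at which its cut node moves. Since $\Pi_2$ lies in $R_k\setminus R_0$, up to one rung, a substantial part of it is added either in one marked step or in one run of unmarked steps.

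*Step 5: one step $i$.* Follow $E_i$ and continue towards the last part of $\Pi$ in $R_i$. Then follow the reverse of $\Pi$ into $R_{i-1}$, and return inside $R_{i-1}$ to the start of $E_i$. By Lemma 3, making this residual cycle simple loses at most one rung.

Augment along it. Outside $R_{i-1}$ the new flow respects the order of the rungs, so the remaining rungs lie on at most $q'+2$ paths. One of these is substantial. It lies on the new linkage or is disjoint from it, and Step 2 finishes the proof.

*Step 6: a run of steps $i+1,\dots,j$.* Augmenting along $\Phi$ gives $q'+1$ disjoint $X_i$-$X_j$ paths. Ignore the lanes whose cut node does not move in the run.

Take the part of $\Pi$ between the separators, drop its first and last rung, and extend it along lanes to $X_i$ and $X_j$. By Lemma 4, we obtain $q'$ disjoint paths of substantial total weight from $X_i-u$ to $X_j-v$. Here $u$ is $z_i$ or lies on a moving lane, and similarly for $v$.

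A moving lane has moved twice before the run. It is therefore met by $\Phi$ or $\Pi$ strictly before $u$, and there is a residual path from $u^-$ to $z_i$. Augmenting links $A'$ to $X_i-u$ on the left side, avoiding $u$.

A moving lane also moves after the run, which gives a residual path from $z_j$ to $v^+$ outside $R_j$. Augmenting links $X_j-v$ to $B'$ on the right side, avoiding $v$. The three parts form the required linkage. □

### 3.3. Two-level families

A *$(t,k,\rho)$-family* for a linkage $P$ consists of disjoint sets, the *clusters*, that avoid $A\cup B$. Each cluster contains $k$ disjoint connected sets, its *slices*. The linkage $P$ has at most $t$ strands in each cluster and in each slice, and at least $\rho$ terminals in each slice.

A *local instance* of a slice $S$ is the graph induced by $S$ and at most $2t$ *ports* in $\partial S$. Virtual edges may be added between ports, and the sets $A',B'$ consist of ports. The instance is *good* if it has a linkage with at least $\rho/t$ terminals. Fix an arbitrary linkage in every good instance, and call its non-virtual edges the *answer*.

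**Proposition 6.** *For every $t$ there is $k$ such that, for any $(t,k,\rho)$-family of a linkage of order $q$:*

*(a) some linkage contains, for each cluster, the answer to a good instance of order at most $t$;*

*(b) either (a) holds with orders at most $\max\{2,q\}$, or some linkage contains the answer to one good instance of order at most 2.*

*Proof.* In each cluster, keep slices that meet the same strands of the cluster, and call these strands lanes. The *span* of a slice on a lane runs from its first to its last node there.

Among $h$ spans, $\sqrt h$ are disjoint or $\sqrt h$ share a node. In the second case, cut the lane at that node and drop the slice containing it. Every remaining slice meets both halves, so this happens fewer than $t$ times.

By the Erdős–Szekeres theorem, we obtain at most $t$ lanes that meet arbitrarily many slices in disjoint spans and in the same order. These lanes and slices form a *strip*. Call two lanes adjacent in a slice if it contains a path between them avoiding the other lanes. This graph on the lanes is connected.

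By pigeonhole, we may assume that all slices have the same graph, and have their strand with most terminals on the same *main lane*. Any set of lanes containing the main lane defines a good instance of a slice. Its virtual edges stand for the parts of the spans outside the slice.

(a) Use all lanes in every third slice. Each answer permutes the lanes. Two partial products of these permutations coincide, and substituting the answers between them preserves the pairing of the lane ends. Hence $P$ remains a linkage.

(b) Consider linkages made of *links*, the subpaths of $P$ outside the lanes, and of paths inside strips. For each path meeting a given strip, put a token $+$ at its first entry and a token $-$ at its last exit, and discard what lies between.

Tokens advance from the two ends of the strip. In each slice, one token may move to an adjacent free lane, or two adjacent tokens may be joined. Since the graph is connected, a closest pair of opposite tokens can be joined, and tokens can be moved onto any set of lanes of the right size.

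Join opposite tokens on each side. If $j>0$ tokens remain per side, send them through the middle slice on $j$ lanes that include the main lane. If none would remain, keep one opposite pair, send it through the middle slice in the same way, and join it afterwards. The answer for the middle slice can now be substituted. Call this operation a *reset*.

We can also reroute so as to keep one chosen excursion between two consecutive visits to the strip. Put two neutral tokens at its ends. If one side has both neutral and signed tokens, join a closest such pair and give the sign to the other neutral token. Otherwise reduce the signed tokens to one opposite pair and send it across.

Now choose a linkage that meets all strips and uses the fewest links. If no path visits a strip twice, resets keep the set of links, so we can reset all strips in turn. Otherwise some reset removes links, and by minimality the result misses some strip $\Sigma$. Keep instead one excursion that visits $\Sigma$. Only one path then meets $\Sigma$, and a reset of $\Sigma$ uses at most two lanes. □

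## 4. Merging results

Fix $\gamma\in(0,1)$. In Sections 4.1 and 4.2, the letter $C$ denotes constants that depend only on $\gamma$.

### 4.1. Cycles and paths

**Lemma 7.** *Let disjoint sets $Q_i$ have integer capacities $c_i$ with sum $c$. We can find either $c/8$ disjoint paths between different sets, at most $c_i$ of which start in $Q_i$, or at most $c/4$ nodes that separate a subfamily of capacity at least $3c/4$.*

*Proof.* Add $c_i$ new nodes adjacent to all of $Q_i$, and apply (K2) to the new nodes. In the second case, keep the sets that have a new node outside the hitting set. □

**Lemma 8.** *Given $N$ disjoint cycles of weight $\omega$, we can find either*

*(i) $N'$ disjoint cycles of weight $g\omega$, with $g\ge2$ and $N'g^{1+\gamma}\ge N$, or*

*(ii) $N/C$ disjoint cycles of weight $\omega/2$, separated by $CN$ nodes.*

*Proof.* Let $K$ be a large constant and $D\gg K^3$. Give each cycle *size* 1, and call a cycle *active* while its size is below $K$. A *connector* is a path between two current cycles that is otherwise disjoint from all of them.

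Suppose that two active cycles have more than $25K^2$ disjoint connectors. Partition the nodes of each into at most $5K$ arcs of weight at most $\omega/4$. Two connectors join the same pair of arcs. Use them to merge the cycles, losing at most $\omega/2$, and add the sizes.

Repeat while possible. A cycle of size $k$ has weight at least $k\omega/2$. If the inactive cycles have total size at least $N/2$, keep them and go to the last paragraph.

Otherwise apply Lemma 7 to the active cycles, with capacity $D$ times the size. Its second outcome gives (ii). The first gives, after truncation, $DN/16$ disjoint connectors.

Declare each cycle *kept* or *spent*, with all inactive cycles spent, so that $DN/64$ connectors lead from kept to spent cycles. Cut the spent cycles into at most $2N$ segments, each with at most $D$ connector ends. This defines a bipartite multigraph on kept cycles and segments. There are two cases.

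- *Half of the edges have multiplicity at most $25K^2$.* While $DN/256$ of them remain, the underlying simple graph has average degree at least $8K$, and so has a cycle through $K$ kept cycles. Realize it using their heavier arcs, and remove its nodes. This deletes at most $2D$ edges per unit of size, so the process collects total size $N/512$.
- *Half of the edges have larger multiplicity.* These edges end on inactive cycles. A greedy matching assigns distinct segments to kept cycles of total size $N/256$. Insert the heavier arc of each into its segment, through two connectors. There are at most $N/K$ inactive cycles, so those receiving size at least $K/512$ receive $N/512$ in total.

In every case we have disjoint cycles of weight $\Omega(K\omega)$ each and $\Omega(N\omega)$ in total, with absolute constants. Some dyadic weight class satisfies $N'g=\Omega(N/\log^2g)$ with $g=\Omega(K)$. For large $K$ this gives (i). □

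**Lemma 9.** *Given $N$ disjoint paths of weight $\omega$, with no edge heavier than $\omega/C$, we can find either*

*(i) disjoint cycles of weight at least $\omega/C$ each and $N\omega/C$ in total, or*

*(ii) $N$ disjoint paths of weight $\omega/C$, separated by $CN$ nodes.*

*Proof.* Cut each path into $c=2^{17}$ nearly equal parts. Apply Lemma 7 to the odd-numbered parts, with capacity $32c$. The second outcome gives (ii).

In the first, $N/32$ of the given paths have $c/64$ odd parts from each of which $2c$ new paths start. Stop each new path when it reaches another given path or another odd part.

A new path may contain an ear that jumps over a whole part of its own given path. This closes a cycle of weight $\omega/C$. If three new paths from one part end in the same odd part of their own given path, Lemma 4 gives such a cycle too. These cycles are disjoint for different given paths, so we are done if $N/64$ paths have one.

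Otherwise, on $N/64$ given paths, each of the chosen parts has a connector to another given path, starting in that part or next to it. Keep $d=1024$ connectors per path whose starting nodes are separated by whole parts.

As in Lemma 8, form a bipartite multigraph on kept paths and segments of spent paths. It has at least $4N$ edges, at most $2N$ nodes, and degrees at most $d$. Removing cycles greedily covers $\Omega(N)$ kept paths, and each contributes a whole part. □

### 4.2. Systems of units

A *unit* is a cycle or a single edge. A set is *$Y$-pendant* if it is connected, avoids $Y$, and has at most one neighbor outside $Y$. A subgraph *hangs* in a set if all but at most one of its nodes lie in the set. Let $\nu$ be a probability measure on the nodes, and let $a\ge100$.

**Lemma 10.** *Consider $N$ disjoint units of weight $\omega$, either edges or cycles separated by $CN$ nodes, where $N$ exceeds a fixed power of $a$. We can find either*

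*(i) $N/a^{O(1)}$ disjoint paths of weight $a\omega$, or*

*(ii) a set $Y$ with $|Y|\le N/a$, and disjoint $Y$-pendant sets of measure at most $a^{O(1)}/N$ in which $N/2$ units hang.*

*Proof.* We first show that $k$ disjoint ears of weight $\omega/3$ give $k/a^{O(1)}$ paths as in (i), provided their ends lie on at most $k/(8u^5)$ disjoint paths, where $u=3a$.

Cut those paths into at most $k/(4u^5)$ segments, each with at most $16u^5$ ear ends. View the ears as edges between segments. While $k/2$ edges remain, there is a path with $u$ edges, or there are $u^4$ parallel edges or loops.

Among $u^4$ loops, $u^2$ have disjoint spans, or $u^2$ become parallel after one cut. Among $u^2$ parallel ears, $u$ have monotone ends and lie on a zigzag path. In each case we extract a path with $u$ ears and delete at most $u+1$ segments. This proves the claim.

Next we build a set $F$, initially empty. While $G-F$ has a component $H$ of measure above $\theta=a^{c}/N$, grow a path in $H$ and add its nodes to $F$. Keep its end $x$ adjacent to the component $H'$ of $H-F$ that has more than half of the measure of $H$, and stop when there is none. The path grows by the first of these rules that applies.

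1. If an unused unit contains $x$ and meets $H'$, add it to $F$ and call it *used*. Continue along it to a node adjacent to the new $H'$, or to any of its nodes in the old $H'$ if there is no new one.
2. If an unused unit contains $x$ and an earlier node of $F$, add it to $F$ and call it used.
3. Otherwise move to a neighbor in $H'$.

Measures halve, so at most $4/\theta$ paths are grown. An unused unit has at most one node in $F$. A used unit consists of a part of a grown path and at most two ears on the grown paths.

Choose constants $c\gg c'\gg1$. If $N/a^{c'}$ units are used, then (i) follows by cutting the grown paths or by the claim. Otherwise $F$ is covered by $O(N/a^{c'})$ disjoint paths.

Mark one edge of each unused unit, incident with its node in $F$ if it has one. Apply (K2) with $k=\lceil N/(2a)\rceil$.

Suppose that we get $k$ ears. For cycles, an ear passing from one unit to another uses one of the $CN$ separating nodes, so there are $O(N)$ incidences between ears and units. By Turán's theorem, $\Omega(N/a^2)$ ears avoid each other's units. Reroute each through the heavier arc of its own unit, and apply the claim. For edges, the claim applies directly.

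Suppose that we get a hitting set $Y$. Add to $G-Y$ a node adjacent to all of $F\setminus Y$, and delete all blocks containing it. The remaining components are $Y$-pendant and have measure at most $\theta$. An unused unit that avoids $Y$ has no edge in the deleted blocks, since its marked edge lies on no ear. It therefore hangs in one of these components. □

A *system* of size $N$ and weight $\omega$ consists of $N$ disjoint units of the same type and $N$ disjoint connected sets, their *anchors*. Each unit has weight $\omega$, all of it inside its own anchor. All other edges have weight zero.

**Theorem 11.** *There is $b=b(\gamma)$ such that, given a system of size $N\ge a^b$ and weight $\omega$, we can find a set $Y$ and one of the following.*

*(a) Disjoint $Y$-pendant sets of measure at most $a^b/N$, and at least $\max\{N/a^b,\,a|Y|\}$ units hanging in them. These units and their anchors avoid $Y$.*

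*(b) A number $r\ge a$ and a system of size $N'$ and weight at least $r\omega/a^b$, with*
$$|Y|\le bN',\qquad N'r^{1+\gamma}\ge N/a^b.$$
*Its anchors are components of $G-Y$, each containing at least $r$ old anchors.*

*Proof.* If the units are cycles, apply Lemma 8 until outcome (ii) occurs. If the weight has reached $C'a\omega$, for a large constant $C'$, stop.

Otherwise, and also if the units are edges, apply Lemma 10 with a large constant multiple of $a$. Its outcome (ii) gives (a). Indeed, the hanging units carry weight from proportionally many original units. An original unit that avoids $Y$ and shares an edge with a hanging unit hangs in the same set.

In outcome (i), apply Lemma 9. If it gives separated paths, stop. If it gives cycles, select a dyadic weight class as in Lemma 8, and apply Lemma 8 until outcome (ii) occurs.

We stop with $N''$ disjoint cycles or paths of weight $g\omega$, separated by a set $Y$ of at most $CN''$ nodes. Here $g\ge C'a$ and $N''g^{1+\gamma}\ge N/a^{O(1)}$.

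Erase the weight in the anchors that meet $Y$. Half of the cycles or paths keep half of their weight and contain at most $4C$ nodes of $Y$. Each of these has weight $r\omega$, with $r=g/(8C+2)$, in one component of $G-Y$. These components are distinct, and each contains $r$ old anchors.

They are the new anchors. If we stopped with cycles, these are the new units. If we stopped with paths, then $g=a^{O(1)}$, and we take one old unit per new anchor. □

### 4.3. Splitting one path

**Lemma 12.** *For every $q$ there is $C$ with the following property. Let a path $M$ have weight $R\omega$, contained in disjoint anchors that carry at most $\omega$ each, and let $1\le m\le R/C$. We can either lower the weights so that $M$ is well-linked and has weight at least $R\omega/m$, or find $Y$ with $|Y|\le Cm$ and $m/4$ components of $G-Y$, each carrying weight $R\omega/(Cm)$ in anchors that it contains.*

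*Proof.* Start with $Y=\emptyset$. While a component of $G-Y$ has weight above $R\omega/m$, test whether $M$ is well-linked for the weight in that component. If it is not, add the violating set to $Y$.

The resulting components keep at most a fraction $1-1/f$ of that weight, so there are $O(fm)$ steps. At the end, erase the weight in anchors that meet $Y$. Half of the weight remains. It lies in at most $|Y|+1$ components, each of weight at most $R\omega/m$. □

## 5. The algorithm

### 5.1. The recursion

Replace each terminal by a path of three edges whose middle edge is the terminal, so that terminals are disjoint. Let $n$ be the resulting number of nodes, fixed throughout, and let $\ell=\lceil\log_2n\rceil$. Choose constants
$$\varepsilon\gg\delta_1\gg\delta_2\gg\eta\gg\delta_3\gg\gamma,$$
each sufficiently small in terms of the previous ones.

A call receives a graph, sets $A,B,T$ and a number $W$. Assume that some linkage $P$ has $W$ terminals. There are two kinds of calls, shown in Table 1. The constant $t_1$ is fixed in Section 5.3.

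Table 1: The two kinds of calls.

| kind | order of the linkage | terminals returned |
|---|---|---|
| I | at most 2 | $W^{1-\varepsilon}$ |
| II | at most $t_1$ | $(W/\Gamma)^{1-\varepsilon}$ |

Each kind has a parameter $N_1$, a fixed power of $\ell$, and we put $N_0=N_1^{\delta_3/2}$. We take $N_0^\gamma$ larger than all other powers of $\ell$ that occur below. We fix $N_1$ for kind II first and let $\Gamma=N_1^2$. For kind I we also require $N_0^\gamma\ge\Gamma$.

To *guess* means to try all possibilities and keep the best result. If $W\le N_1^2$, guess the terminals and use (K1). Otherwise use (K1) to delete all nodes that lie on no linkage. All recursive calls will have parameter at most $W/2$, and we assume inductively that they are correct.

### 5.2. Graphs without heavy cycles

Root the decomposition (K4) of a graph $H$, and partition the tree into heavy paths. The *level* of a heavy path is the number of heavy paths above it. There are $O(\ell)$ levels.

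An *interval* is a subpath of a heavy path bounded by two of its edges, with adhesion sets $X$ and $X'$. Removing these two edges leaves three subtrees. The *interior* $U$ consists of the nodes that occur only in the middle subtree. Disjoint intervals of one level have disjoint interiors.

A *passage* is an $X$-$X'$ path with all inner nodes in $U$. A family of paths *crosses* the interval if $X\cap X'=\emptyset$, it has no end in $U$, and it contains an odd number of passages. It then crosses every subinterval with disjoint adhesion sets.

**Lemma 13.** *Let some edges of $H$ be called light, with at most $\lambda\ge1$ of them on any cycle. Let $P$ consist of $t$ disjoint paths.*

*(a) In an interval with no end in its interior, $P$ has $O(\lambda)$ light edges, unless it crosses with a single passage that has more than $\lambda$ light edges.*

*(b) In such an interval with one tree node, $P$ has $O(\lambda)$ light edges.*

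*(c) All but $O(t\ell\lambda)$ light edges of $P$ lie in $O(t\ell)$ crossed intervals.*

*Proof.* (a) Inside the interval, $P$ consists of at most three subpaths between nodes of $X\cup X'$. By (K4), the nodes of $X$ are connected on the outer side, and so are those of $X'$. These connections close every subpath into a cycle, unless $X\cap X'=\emptyset$ and the subpath is the only passage.

(b) Consider a tree node and one path. Its edges in the bag, and in branches containing neither of its ends, induce a weighted path in the torso. Cycles of the torso lift to cycles of $H$.

If this path has at least six nodes, the torso is 3-connected. Apply Lemma 4 with its first three and last three nodes. The remaining torso edges, and those of a shorter path, each represent at most $\lambda$ light edges. So the path has $O(\lambda)$ light edges there, and at most four paths enter the interval.

(c) The subtree spanned by the ends of $P$ splits into $O(t\ell)$ intervals and $O(t\ell)$ exceptional nodes. There are $O(t\ell)$ incidences between paths and exceptional nodes. Apply the argument of (b) to these, and (a) to the intervals. □

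### 5.3. Many rich subgraphs

**Proposition 14.** *Let $N_0\le N\le N_1$. Suppose that we are given $N^{1-2\eta}$ disjoint subgraphs, each meeting $P$ in at most $N^{3\eta}$ paths that contain at least $W/N^{1+3\eta}$ terminals. Then the call can be completed with $\ell^{O(1)}$ guessed bits.*

*Proof.* Let $\lambda=W/N^{1+7\eta}$ and $\mu=\lambda^{1-\varepsilon}$. We build one unit of weight $\mu$ in each subgraph.

If some cycle there has $\lambda+1$ terminals of $P$, guess an edge of it. A call of kind I finds a cycle with $\mu$ terminals in the same block. This block is the anchor.

Otherwise Lemma 13 gives an interval with a single passage that has $\lambda$ terminals of $P$. Take the component of the interior containing the passage, and add the nodes of $X\cup X'$ joined to it by edges of $P$. This connected set contains a single strand of $P$, and can be guessed. A call of kind I finds a path with $\mu$ terminals between the ends of the strand. Replace the set by one edge between these ends, which is both unit and anchor.

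Keep the majority type. Each of these *original anchors* holds $\lambda$ terminals of $P$. Connected sets and strands in the new graph correspond to connected sets and strands in $G$.

Apply Theorem 11 repeatedly, with $a=100$. Let $\nu$ be uniform on the ends of one weighted edge per unit. In outcome (b), keep the half of the new anchors in which $P$ has $O(b)$ strands.

In outcome (a), let $h$ units hang. Each has a weighted edge in an original anchor, which hangs in the same set. So $P$ visits every set in which a unit hangs. But $P$ has at most $2(|Y|+q)\le h/20$ strands in $Y$-pendant sets, and each set has at most $2a^b$ hanging units.

Hence $\Omega(h/a^b)$ sets have at least three hanging units and $O(a^b)$ strands. Each contains two whole anchors, since only one anchor can contain its neighbor outside $Y$. Take these sets as new anchors, each with one old unit, and put $r=2$.

After the first step, all anchors have at most $t$ strands, for a constant $t$. We choose $t$ to cover also the constant of Lemma 12 for the largest order allowed in this kind of call. Its value for kind I is $t_1$. Let $k$ be given by Proposition 6.

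After $i$ steps, let $R$ be the product of the numbers $r$. Each anchor contains $R$ original anchors, and the size $N'$ and weight $\omega$ satisfy
$$N'R\ge \frac{N^{1-2\eta}}{2C^iR^\gamma},\qquad \omega\ge \frac{R\mu}{C^i}.\tag{1}$$

Call a step *short* if $r\le r^*$. Stop after $\lceil\log_2k\rceil+1$ consecutive short steps, or when $N'<N^{\delta_2}$. Since $R\le N$, a large constant $r^*$ ensures $C^i=O(N^\gamma)$.

If we stop after short steps, the anchors produced by the first and the last of them form a $(t,k,\rho)$-family. By (1), its number $h$ of clusters satisfies
$$h=\Omega(N^{\delta_2}),\qquad h\rho\ge W/N^{10\eta}.\tag{2}$$

If $N'<N^{\delta_2}$, then (1) gives a path of weight $N^{1-2\delta_2}\mu$. Apply Lemma 12 with the original anchors and $m=k'N^{\delta_1}$, for a large constant $k'$. Apply it again with $m=N^{\delta_1}$, taking as anchors the resulting components with at most $t$ strands, with equalized weights.

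A well-linked outcome has weight at least $N^{1-2\delta_1}\mu\ge N^{\varepsilon/2}W^{1-\varepsilon}$, and Proposition 5 completes the call. Otherwise we get a $(t,k,\rho)$-family with
$$h=\Omega(N^{\delta_1}),\qquad h\rho\ge W/N^{3\delta_2}.\tag{3}$$
In (2) and (3) we have dropped the few clusters that meet $A\cup B$, and we lower $\rho$ until equality holds.

Solve all local instances recursively with parameter $\rho/t$. Guess the answers given by Proposition 6, and complete them by (K1). Both (2) and (3) imply
$$h(\rho/t)^{1-\varepsilon}\ge N^{\eta}W^{1-\varepsilon}.$$

For kind I, use Proposition 6(a) with calls of kind II. The factor $N^\eta$ pays for $\Gamma$. For kind II, use Proposition 6(b). Its first alternative again uses calls of kind II. Its second uses one call of kind I, which suffices because $\rho/t\ge W/N_1^2=W/\Gamma$.

Every choice above that depends on $P$ selects $\ell^{O(1)}$ objects from lists of polynomial length. □

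### 5.4. Coarsening the separators

**Proposition 15.** *With $\ell^{O(1)}$ guessed bits, we can either complete the call or find $T'\subseteq T$ with $|T'|\le|T|/2$ that contains all but $O(W/\ell^2)$ of the terminals of $P$.*

*Proof.* If $|T|\le2N_1$, solve the problem exactly by (K1). Otherwise let $\nu$ be uniform on the ends of the terminals.

A *scale* is a power of two $N\le|T|$. For each scale we maintain a spanning subgraph $G_N$, initially $G$, that keeps all terminals. To *isolate* a node means to delete the non-terminal edges at it and, if it lies on a terminal, at the other end too.

A *pocket* of $G_N$ is a connected set with at most two neighbors and measure at most $1/N$. A node of $P$ is *trapped* at scale $N$ if a subpath from it to an end of its component of $P\cap G_N$ lies in a pocket. A terminal is trapped if one of its ends is. Deleting edges preserves this property. We shall maintain
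$$|E(P)\setminus E(G_N)|\le N^{1+\eta}.\tag{4}$$

At the largest scale, isolate the ends of all terminals, so that all are trapped. We process the scales $N>N_1$ in decreasing order. Almost all terminals trapped at scale $N$ will be put into $T'$ or trapped at a smaller scale.

*Step 1: pieces.* Suppose that a component of $G_N$ of measure above $2/N$ contains a connected set with at most two neighbors and measure in $(1/N,2/N]$. Isolate these neighbors, and repeat. This happens $O(N)$ times.

The union of two intersecting pockets has at most two neighbors. Hence the maximal pockets in the large components are now disjoint. These pockets and the small components are the *pieces*.

Isolate also the $O(N)$ nodes adjacent to pieces of total measure above $1/N$. For a piece $S$, let $S^+=G_N[S\cup\partial S]$. By (4), the graphs $S^+$ of the pieces with trapped nodes meet $P$ in $O(N^{1+\eta})$ paths in total.

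*Step 2: objects.* Let $\lambda=W/N^{1+2\eta}$ and $\mu=\lfloor\lambda^{1-\varepsilon}/3\rfloor$. If $\mu=0$, reset $\mu=1$ and let the *objects* of a piece be the terminals in $S^+$.

Otherwise, call a block of $S^+$ *heavy* if calls of kind I with parameter $\lambda$ find a cycle with $\mu$ terminals in it. The other terminals of $S^+$ are light. Every cycle has $O(\lambda)$ light terminals.

For each interval of $S^+$ with disjoint adhesion sets and interior inside $S$, use such calls to look for a passage $Q$ with $3\mu$ light terminals. Cut $Q$ into three parts with at least $\mu$ each. Let $Q_1$ and $Q_3$ be the node sets of the outer parts, without the ends of $Q$.

If some passage avoids $Q_1$ or $Q_3$, then (K4) closes that part into a cycle. Declare its block heavy and restart this piece. Otherwise we have a *corridor*, whose interior $U$ is reduced to the component containing $Q_1$. Its *anchor* is $U$ together with its neighbors in $X\cup X'$.

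Along each heavy path, repeatedly cut off the shortest initial segment that contains a corridor, and keep that corridor. By Lemma 13(a) and (b), inside a crossed interval each segment carries $O(\lambda)$ light terminals of $P$.

Select every $m$-th kept corridor, where $m=\ell^{18}$. Let $G^*$ be $G$ without the edges outside $G_N$ that meet the interior of a selected corridor. By (4) and averaging, we can guess the offset so that $P$ loses $O(N^{1+\eta}\ell/m)$ edges in $G^*$.

The objects form $O(\ell)$ classes: the heavy blocks, and the selected corridors of each level.

*Step 3: resolved objects.* A set $Y$ *resolves* a block or terminal at scale $N'$ if it hangs in a $Y$-pendant set of $G$ of measure at most $1/N'$. It resolves a corridor if one of the following holds.

- Every passage meets such a pendant set.
- The set $Y$ avoids the anchor, $U$ separates $X$ from $X'$ in $G^*-Y$, and one side together with $U$ has measure at most $1/N'$.

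Whenever we use $Y$, we isolate its nodes in $G_{N'}$. In the last case we also delete from $G_{N'}$ the edges missing in $G^*$.

All terminals of $P$ in a resolved block are then trapped. If $P$ crosses a resolved corridor, some node of $P$ in its anchor is trapped. In the last case this is because $P$ has an odd number of passages, so its component ends on the small side.

*Step 4: resolving most objects.* Fix a class. While the pieces with unresolved objects have measure above $\ell^{-3}$, draw $N/\ell^4$ independent samples. For each, choose such a piece with probability proportional to $\nu$, and then one of its unresolved objects uniformly.

Let $\pi(Y,N')$ be the probability that a sample is resolved by $Y$ at scale $N'$. By the Chernoff bound and a union bound, with high probability every pair $(Y,N')$ resolves at most
$$2\pi(Y,N')\,N/\ell^4+O\big((|Y|+1)\ell\big)\tag{5}$$
samples. By Step 1, two samples have intersecting graphs $S^+$ with probability $O(\ell^3/N)$. So, with probability $1-O(1/\ell)$, we can keep half of the samples with disjoint graphs $S^+$. If the outcome below is not attained, we sample again.

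Blocks and terminals directly give a system of weight $\mu$. For corridors, work in $G^*$ and replace each sampled interior by a tree. The tree consists of $Q$ and of paths joining the other nodes of $X$ to $Q_1$ and of $X'$ to $Q_3$. Mark an edge of the middle part of $Q$, and apply (K3) with $k=N/\ell^8$. If there are $k$ cycles, each contains a whole middle part, and we again have a system.

Otherwise take the hitting set, and add $X\cup X'$ for each sampled corridor whose anchor it meets. Call the result $Y$. The trees preserve connectivity, so every other sampled corridor separates its two sides in $G^*-Y$. These corridors are the edges of a forest.

Cut $O(N/\ell^7)$ of them, by adding their sets $X$ to $Y$, so that each remaining one has a side of measure $O(\ell^7/N)$. Then $|Y|=O(N/\ell^7)$, and $Y$ resolves $\Omega(N/\ell^4)$ samples at a scale $\Theta(N/\ell^7)$.

When we have a system, apply Theorem 11 in $G$ with $a=\ell^3$. There are three cases.

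- *Outcome (a).* The set $Y$ resolves the objects of the hanging units at a scale $N/\ell^{O(1)}$. A block hangs wherever its cycle does. For a corridor, $Q_1$ or $Q_3$ avoids the outside neighbor of the pendant set, and so lies inside that set.
- *Outcome (b), with at least $N^{\delta_3}$ new anchors.* If there are $h$ of them, half have measure at most $2/h$. So $Y$ resolves $hr/2$ samples at a scale $\Theta(h)$.
- *Outcome (b), with fewer anchors.* We have a path of weight $N^{1-2\delta_3}\mu$. Apply Lemma 12 with parameter $N^{\delta_1}$. A well-linked outcome has weight at least $N^{1-2\delta_1}\mu\ge N^{\varepsilon/2}W^{1-\varepsilon}$, and Proposition 5 completes the call. Otherwise $O(N^{\delta_1})$ nodes resolve $\Omega(N^{1-2\delta_3})$ samples at a scale $\Theta(N^{\delta_1})$.

In every case, the new scale satisfies $N^{\delta_3/2}\le N'<N$, we have $|Y|\le N'\ell^{O(1)}$, and at least $(|Y|+1)\ell^2$ samples are resolved. By (5), $\pi=\Omega(N^{-2\delta_3})$ in the last case and $\pi\ge N^{-2\gamma}$ in all others.

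Let $u_S$ be the number of unresolved objects of the piece $S$. The potential $\sum_S\nu(S)(1+\frac12+\dots+\frac1{u_S})$ is $O(\ell)$, and each round lowers it by at least $\pi/\ell^3$. So the last case occurs at most $N^{3\delta_3}$ times, and the others at most $N^{3\gamma}$ times.

Each scale $N'$ therefore receives at most $(N')^{1+\eta/2}$ isolated nodes from this class. Summing over scales and classes, and adding the edges lost in $G^*$, proves (4).

When the loop ends, put into $T'$ all terminals that meet a piece with an unresolved object.

*Step 5: the loss.* Consider the terminals trapped at scale $N$ in the other pieces. Those that are objects or lie in heavy blocks are now trapped at a smaller scale. By Lemma 13(c), all but $O(N^{1+\eta}\ell\lambda)$ of the light ones lie in $O(N^{1+\eta}\ell)$ crossed intervals. Here we count the nodes of $\partial S$ among the ends.

Cut $P$ at all edges deleted at any smaller scale, which leaves $O(N^{1+\eta})$ subpaths. On each subpath, the nodes not trapped at a smaller scale are consecutive. Within a crossed interval, every selected corridor has a trapped node, so such a stretch contains $O(m\lambda)$ light terminals. The loss at this scale is
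$$O(N^{1+\eta}\ell m\lambda)\le W/\ell^3.$$

*Step 6: the small scales.* The remaining terminals are trapped at scales $N\in[N_0,N_1]$. Apply Step 1 at each of them. Call a piece *rich* if it has a trapped node and meets at least $W/N^{1+2\eta}$ terminals of $P$. The other pieces hold $O(W/N^\eta)$ trapped terminals.

If some scale has $N^{1-\eta}$ rich pieces, half of them meet $P$ in $O(N^{2\eta})$ paths. Guess them and apply Proposition 14.

Otherwise guess all rich pieces, and put the terminals meeting them into $T'$. Their measure is $O(N^{-\eta})$ per scale. In total, $|T'|=O(|T|/\ell)$, and $O(W/\ell^2)$ terminals of $P$ are lost. □

### 5.5. Proof of Theorem 1

Apply Proposition 15 repeatedly, replacing $T$ by $T'$. During $O(\ell)$ repetitions, $P$ keeps at least $W/2$ terminals, while $|T|$ halves each time. Hence some repetition completes the call.

A call guesses $\ell^{O(1)}$ bits. For each guess it makes polynomially many recursive calls and does $2^{\ell^{O(1)}}$ further work. The recursion has depth $O(\ell)$, so the total time is $2^{\ell^{O(1)}}$.

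Repeating each random step polynomially often makes its failure probability exponentially small. A call of kind I with $A=\{s\}$ and $B=\{t\}$, for each $W\le n$, gives the required path. □

## 6. Conclusions

We have shown that the undirected LPP can be approximated within every fixed power of $n$ in randomized quasi-polynomial time. This separates it from the directed problem, unless $\mathcal{NP}$ has such algorithms. Under the same assumption, the ratios left open by [17] and Theorem 1 are all of the form $n^{o(1)}$.

The constants in the algorithm are very large, and it does not compete with the branch-and-cut methods of [23] in practice. We do not know whether the guarantee $L^{1-\varepsilon}$ can be reached in polynomial time on all undirected graphs, or without randomization.
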